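# Recall of $k$-means Indexes for Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to index vectors is to run $k$-means, store each cluster as a list, and answer a query by scanning the list of the nearest center. Unlike randomized trees, hashing and proximity graphs, this method has had no worst-case guarantee on its recall. The $k$-means objective makes no reference to neighbors, and a strict local minimum can separate every point from its nearest neighbor.

We determine the worst-case recall of this index. For any $n$ points in $\mathbb R^d$, an optimal clustering places all but an $O(d^{5/2}(mk/n)^{1/d})$ fraction of the points in the same list as all of their $m$ nearest neighbors. For data of intrinsic dimension $d$, the exponent is $1/(d+1)$ in every ambient dimension. Both exponents are optimal. No separation, margin or density assumption is needed, and global optimality can be replaced by a condition that is checked by line searches. The bounds extend to fresh queries and to $2$-means trees, which can be built in polynomial time with short lists.

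## 1 Introduction

Given a database $S$ of $n$ vectors, the *inverted file* chooses centers $c=(c_1,\dots,c_k)$ that minimize

$$
G_S(c):=\sum_{x\in S}\min_{i\in[k]}\|x-c_i\|^2 ,
$$

and stores each point in the list of its nearest center. A query is compared with the centers and then with the points of one or a few lists [24, 12]. This index and its hierarchical version [19, 18] are basic components of vector search libraries [6].

The search succeeds only if the neighbors of the query are in a scanned list. How often this happens has been an empirical matter. Bruch's monograph on vector retrieval [1, Chapter 7] sets clustering apart from trees, hashing and graphs as the family without a formal analysis. It leaves open how accuracy depends on the clustering algorithm, the number of clusters and the routing rule.

There is reason to doubt that any guarantee holds. A random partition is unlikely to separate a given close pair, but the $k$-means partition is determined by the data. An adversary can therefore place close pairs across its boundaries. We show that the objective limits how many such pairs there can be: with too many of them, moving one center would lower the cost.

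### 1.1 Main Contributions

Let $\mathrm{miss}_m$ be the fraction of database points that have one of their $m$ nearest neighbors in another list.

**Local minimality is not enough.** There are strict local minima of $G_S$, which are also fixed points of Lloyd's algorithm, with $\mathrm{miss}_1=1$ (Proposition 2).

**Optimality along lines is enough.** Call a solution *stable* if its cost cannot be lowered by sliding one center along a line through a data point. Global minima are stable.

**Theorem (Informal).** *On every database, every stable solution satisfies $\mathrm{miss}_m\lesssim (mk/n)^{1/p}$. Here $p=d$ for data in $\mathbb R^d$, and $p=d+1$ for data of intrinsic dimension $d$. There are databases on which global minima attain these rates.*

Theorems 1 and 2 and Proposition 3 give the precise statements. Theorem 3 treats queries drawn from the same arbitrary distribution as the database. Theorem 4 controls construction time, list length and recall together. These results answer the question above for $k$-means with nearest-center routing, up to factors that depend only on the dimension parameters.

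### 1.2 Related Work

The closest guarantee for $k$-means partitions is due to Ram and Gray [22]. They bound the distance error of tree search, including search in $2$-means trees, in terms of the quantization quality and margins of the splits, under an expansion assumption. We need neither margins nor expansion, and we bound the probability of finding the exact neighbors. Verma, Kpotufe and Dasgupta [26] show that $2$-means trees reduce quantization error at a rate governed by intrinsic dimension. Our depth bound is an argument of that kind.

More is known for other indexes. Dasgupta and Sinha [4] show that randomized trees with leaves of size $B$ fail with probability roughly $B^{-1/d}$ on doubling measures of dimension $d$. Indyk and Xu [11] study the worst case of graph-based search. Miller, Teng, Thurston and Vavasis [17] construct sphere separators of size $O(m^{1/d}n^{1-1/d})$ for nearest neighbor graphs. Dong et al. [5] learn partitions by cutting such graphs directly. Recent systems control recall by calibrating or adapting the amount of search [10, 14]. Our question is how little search suffices a priori.

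Our analysis uses a technique of Qian, Zhang and Chen [21]. For mixture models, they perturb a local minimum of the population objective so as to translate or rotate a Voronoi face. They deduce that the face carries limited density, especially far from its two centers. Lemmas 1, 3 and 4 below are finite-scale counterparts of their two inequalities, valid for arbitrary point sets. Telgarsky and Vattani [25] show that optimality under single-point reassignments leaves a gap between clusters. Levrard [13] assumes a bound on the mass near the boundaries to obtain fast statistical rates.

## 2 Problem Setup

The database $S$ is a multiset of $n$ points in $\mathbb R^D$, and points are counted with multiplicity. We take $k\ge2$ and $1\le m<n$. The closed ball is $\mathbb B(x,r)$. The letter $C$ denotes universal constants that may change from line to line.

### 2.1 Indexes

A codebook $c$ routes each point of $\mathbb R^D$ to its nearest center, with ties going to the smallest index. For $S'\subseteq S$, the $i$-th *list* consists of the points of $S'$ routed to $c_i$. Its length is $n_i$.

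**Definition 1 (Stable codebook).** A *line move* replaces one center $c_a$ by $c_a+t(y-c_a)$, where $y\in S'$ and $t\in\mathbb R$. A codebook is *stable for $S'$* if its lists are nonempty and no line move lowers $G_{S'}$ by more than

$$
\eta:=\frac1n\min_{i\ne j}\|c_i-c_j\|^2 .
$$

The tolerance $\eta$ is there to allow a polynomial construction time in Theorem 4.

**Definition 2 (Stable index).** A *stable index with $k$ lists* is one of the following.

- A *flat index*: a codebook with $k$ centers that is stable for $S$.
- A *tree index*: a binary tree with $k$ leaves, in which each internal node routes by a two-center codebook that is stable for the points of $S$ reaching it. The lists are the leaves.

### 2.2 Recall

For $x\in S$, let $r_m(x)$ be the distance to its $m$-th nearest other point of $S$. We use the following packing property:

$$
\text{a set of diameter less than } r_m(x) \text{ that contains } x \text{ contains at most } m \text{ points of } S. \tag{1}
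$$

A point $x\in S$ is *missed* if some point of $S\cap\mathbb B(x,r_m(x))$ lies in another list. The fraction of missed points is $\mathrm{miss}_m$. Similarly, a fresh query is missed if one of its $m$ nearest database points, ties included, lies outside the list to which it is routed.

When a query is not missed, scanning one list returns its exact $m$ nearest neighbors. Scanning more lists can only help.

### 2.3 Data Models and Parameters

**Definition 3 (Intrinsic dimension).** Let $K,d\ge1$. A set is *$(K,d)$-homogeneous* if, for all $t>0$ and $\epsilon\in(0,1]$, each subset of diameter at most $t$ can be covered by at most $(K/\epsilon)^d$ sets of diameter at most $\epsilon t$.

Sets of doubling dimension $d$ satisfy this with $K=2$. Compact smooth $d$-dimensional submanifolds satisfy it for some $K$.

We treat two models together, using the following parameters.

| Model | Assumption | $p$ | $\chi$ |
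|---|---|---|---|
| Euclidean | $D=d\ge2$; set $K:=1$ | $d$ | $d$ |
| Intrinsic | $S$ is $(K,d)$-homogeneous; $D$ is arbitrary | $d+1$ | $4(8K)^d$ |

In both models we put $\kappa:=C_0\,pK\chi^{3/2}$, where $C_0$ is a sufficiently large universal constant.

### 2.4 Voronoi Sets

Fix a codebook with distinct centers. Let $V_i$ be the closed Voronoi set of $c_i$, and let $H_{ij}$ be the hyperplane bisecting $c_i$ and $c_j$. For a point $x$ routed to $c_j$, choose $i\ne j$ minimizing $\operatorname{dist}(x,H_{ij})$. We call $\{i,j\}$ the *pair* of $x$, and define

$$
u(x):=\operatorname{dist}(x,H_{ij}),\qquad \delta(x):=\|c_i-c_j\|,\qquad R(x):=\|x-c_i\|.
$$

We call $\delta(x)$ the *length* of the pair. Projecting onto the direction $c_i-c_j$ gives

$$
\|x-c_i\|^2-\|x-c_j\|^2=2u(x)\delta(x),\qquad R(x)\ge u(x)+\delta(x)/2. \tag{2}
$$

Since $\mathbb B(x,u(x))\subseteq V_j$, the projection of $x$ onto $H_{ij}$ lies in $V_i\cap V_j$. We call it the *foot* of $x$.

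## 3 Main Results

### 3.1 Euclidean Model

We begin with two elementary facts about stability.

**Proposition 1 (Stable codebooks).** *Suppose that $S$ has at least $k$ distinct points. Every global minimum of $G_S$ is stable. Stability can be tested with $\mathrm{poly}(n,D)$ arithmetic operations and square roots. From any codebook, finitely many improving line moves, each followed by recentering, lead to a stable codebook.*

*Proof.* A center with an empty list can be moved onto a point of positive cost, which lowers $G_S$. Hence a codebook with no improving line move is stable.

Along each of the at most $kn$ lines, $G_S$ is piecewise quadratic with at most $2n$ breakpoints, so it can be minimized exactly. Finally, the within-list sum of squares of the successive partitions strictly decreases, so no partition repeats. ∎

**Proposition 2 (A local minimum with no recall).** *Let $n$ be even and $S=\{1,\dots,n/2\}\times\{\pm\frac14\}$. The two row means form a strict local minimum of $G_S$ with $\mathrm{miss}_1=1$.*

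*Proof.* Every point is strictly closer to the mean of its own row. Near this codebook, $G_S$ is therefore a strictly convex quadratic minimized at the row means. The nearest neighbor of each point is its mirror image in the other row. ∎

Our main result shows that stability rules out this behavior on every database.

**Theorem 1 (Recall, Euclidean model).** *Let $S$ be any $n$ points in $\mathbb R^d$, $d\ge2$. Every stable index with $k$ lists satisfies*

$$
\mathrm{miss}_m\le C\,d^{5/2}\Big(\frac{mk}{n}\Big)^{1/d}.
$$

The proof is in Section 6. The bound does not involve the spread of the data, and it depends on $n$ and $k$ only through the average list length $n/k$. For fixed $d$ and $m$, the recall of a single probe tends to one whenever this length tends to infinity.

### 3.2 Intrinsic Model

**Theorem 2 (Recall, intrinsic model).** *Let $S\subset\mathbb R^D$ be $(K,d)$-homogeneous. Every stable index with $k$ lists satisfies*

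$$
\mathrm{miss}_m\le (CK)^{3d}\Big(\frac{mk}{n}\Big)^{1/(d+1)}.
$$

This is also proved in Section 6. The bound is independent of $D$, and nothing is assumed about the dimension of the set of centers. The exponent changes because a $d$-dimensional set can run parallel to a Voronoi face.

**Tightness of the bounds.** Neither rate can be improved. In the intrinsic model, a fixed number of additional probes does not improve the exponent either.

**Proposition 3 (Lower bound).** *Fix integers $b,\ell\ge1$. There are constants $K,c_0>0$, depending only on $b$ and $\ell$, with the following property. For every $m$ and every multiple $k$ of $2\ell$, there are $(K,b)$-homogeneous databases in $\mathbb R^{b+\ell}$, with $n/(mk)$ arbitrarily large, on which every global minimum has*

$$
\mathrm{miss}_m\ge c_0\,(mk/n)^{1/(b+1)} .
$$

*This fraction of points gets a wrong answer even if the lists of the $2\ell-1$ nearest centers are scanned.*

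The proof is in Appendix A. Taking $(b,\ell)=(d-1,1)$ matches Theorem 1, and taking $b=d$ matches Theorem 2.

### 3.3 Fresh Queries

**Theorem 3 (Out-of-sample recall).** *Let the database and the query be independent draws from a distribution $P$. In the Euclidean model $P$ is arbitrary, and in the intrinsic model its support is $(K,d)$-homogeneous. Build a stable index from the database by any rule, and let $\bar k$ be its expected number of lists. Then*

$$
\Pr(\text{the query is missed})\le C\kappa\Big(\frac{\bar k\,(m+\log n)}{n}\Big)^{1/p}+\frac{C\bar kD\log n}{n}.
$$

*In the Euclidean model the second term can be dropped.*

The proof is in Appendix B.

## 4 Implications and Connections

**Algorithmic implications.** Theorems 1 and 2 do not say that the lists are balanced. A flat index can spend most of its centers on outliers. Splitting long lists recursively removes this problem.

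**Theorem 4 (Short lists).** *In either model, suppose that the points of $S$ are distinct. Let $\Delta$ be the ratio of their largest to their smallest distance. For every $1\le B<n$, one can build a stable tree index with $\mathrm{poly}(n,D)$ arithmetic operations and square roots, such that all lists have length at most $B$, the depth is at most $H:=C\chi^2\log n\,\log(n\Delta)$, and*

$$
\mathrm{miss}_m\le\kappa\,(2mH/B)^{1/p}.
$$

The proof is in Appendix C. For fixed dimension parameters, a query with $O(m\epsilon^{-p}\log n\log(n\Delta))$ distance computations therefore finds the exact $m$ nearest neighbors of all but an $\epsilon$ fraction of the points. Each point is stored once, and no randomization is used.

**Connection to geometric separators.** Recursive use of the sphere separators of [17] divides a nearest neighbor graph into $k$ parts with a boundary of the order given in Theorem 1. Those separators are constructed for this purpose. Theorem 1 shows that $k$-means, which never examines the graph, obeys the same bound on the boundary, although without the guarantee of balance.

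## 5 Preliminary Properties of Stable Codebooks

Throughout this section, $c$ is stable for some $S'\subseteq S$. For a center $c_a$, define the margin

$$
\gamma_a(x):=\Big|\,\|x-c_a\|^2-\min_{b\ne a}\|x-c_b\|^2\Big| .
$$

### 5.1 Moving a Center Both Ways

Adding the effects of two opposite moves cancels the linear terms. What remains compares the quadratic cost of the move with the gain from points that change lists.

**Lemma 1 (Two-sided move).** *If $v$ is a multiple of $y-c_a$ for some $y\in S'$, then*

$$
\sum_{x\in S'}\Big(2|\langle x-c_a,v\rangle|-\|v\|^2-\gamma_a(x)\Big)_+\le 2n_a\|v\|^2+2\eta .
$$

*Proof.* Let $c^\pm$ be the codebooks with $c_a$ replaced by $c_a\pm v$. Stability gives

$$
G_{S'}(c^+)+G_{S'}(c^-)-2G_{S'}(c)\ge-2\eta.
$$

Fix $x$ and write $f=\|x-c_a\|^2$, $g=\min_{b\ne a}\|x-c_b\|^2$ and $\beta=2|\langle x-c_a,v\rangle|$. The contribution of $x$ to the left side is

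$$
\min(f+\|v\|^2+\beta,\,g)+\min(f+\|v\|^2-\beta,\,g)-2\min(f,g).
$$

This is at most $2\|v\|^2$ if $x$ is in list $a$, and at most $0$ otherwise. Choosing $g$ in the first minimum and the other entry in the second shows that it is also at most $\gamma_a(x)+\|v\|^2-\beta$. Hence it is at most

$$
2\|v\|^2\,\mathbf 1\{x\text{ is in list }a\}-\big(\beta-\|v\|^2-\gamma_a(x)\big)_+ .
$$

Summing over $x$ proves the claim. ∎

### 5.2 Choosing a Direction

**Lemma 2 (A correlated direction).** *Let $U\subseteq S$ consist of $N\ge1$ points with $\rho/2\le\|x-z\|\le2\rho$, for some $z\in\mathbb R^D$ and $\rho>0$. Put $\xi_x=(x-z)/\|x-z\|$. Then some $y\in U$ satisfies $\sum_{x\in U}\langle\xi_x,\xi_y\rangle^2\ge N/\chi$.*

*Proof.* It suffices to show that $\sum_{x,y\in U}\langle\xi_x,\xi_y\rangle^2\ge N^2/\chi$.

In the Euclidean model this is the Welch bound [28]. The sum is the squared Frobenius norm of the $d\times d$ matrix $\sum_x\xi_x\xi_x^\top$, whose trace is $N$.

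In the intrinsic model, $U$ has diameter at most $4\rho$. Partition it into at most $(8K)^d$ parts of diameter at most $\rho/2$. If $x$ and $y$ are in the same part, then $xy$ is a shortest side of the triangle $xyz$, so $\langle\xi_x,\xi_y\rangle\ge1/2$. By Cauchy–Schwarz, at least $N^2/(8K)^d$ ordered pairs share a part. ∎

### 5.3 Points with Small Margin

**Lemma 3 (Margin bound in a shell).** *Let $\rho>0$ and $0<s\le1/(32\chi)$, and suppose that $\eta\le s^2\rho^2$. Then*

$$
\#\big\{x\in S':\ \rho/2\le\|x-c_a\|\le2\rho,\ \ \gamma_a(x)\le s\rho^2\big\}\le100\,\chi^{3/2}s\,n_a .
$$

*Proof.* Let $U$ be this set, and assume $N:=|U|\ge1$. Take $y$ from Lemma 2 with $z=c_a$. Put $\alpha=(2\chi)^{-1/2}$, and let $U'$ consist of the $x\in U$ with $|\langle\xi_x,\xi_y\rangle|\ge\alpha$. The other points contribute at most $N/(2\chi)$ to the sum in Lemma 2, so

$$
\sum_{x\in U'}|\langle\xi_x,\xi_y\rangle|\ge \frac N{2\chi}.
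$$

Let $v=t\rho\,\xi_y$ with $t=4s/\alpha$. The hypotheses give $t\le\alpha/4$ and $\eta\le\|v\|^2$. For $x\in U'$,

$$
2|\langle x-c_a,v\rangle|-\|v\|^2-\gamma_a(x)\ \ge\ \rho^2\big(t|\langle\xi_x,\xi_y\rangle|-t^2-s\big)\ \ge\ \tfrac12t\rho^2|\langle\xi_x,\xi_y\rangle| .
$$

Since $n_a\ge1$, Lemma 1 yields $t\rho^2N/(4\chi)\le4n_at^2\rho^2$. Thus $N\le16\chi tn_a=64\sqrt2\,\chi^{3/2}sn_a$. ∎

## 6 Proof of Theorems 1 and 2

Call $x\in S$ *exposed* if some point of $\mathbb B(x,r_m(x))$, not necessarily a database point, is routed to a different list. Missed points are exposed. Substituting the parameters of Section 2.3 into the following statement therefore gives both theorems.

**Theorem 5 (Exposed points).** *In either model, a stable index with $k$ lists has at most $\kappa\,(mk/n)^{1/p}\,n$ exposed points.*

**Proof strategy.** An exposed point is either very close to a Voronoi face or has a large neighbor radius. Stability limits points of the first kind, and the packing property (1) limits those of the second. The faces may occur at many scales, so we let the threshold between the two kinds depend on the amount of data near the two centers. This avoids any loss in the number of scales or faces.

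**Key quantities.** Fix a codebook that is stable for $S'$, and recall $u,\delta,R$ from Section 2.4. For $\theta>0$, call $x\in S'$ *$\theta$-shallow* if

$$
u(x)\le\theta\,R(x)^{3/2}\delta(x)^{-1/2},
$$

and *$\theta$-deep* otherwise. For $y\in\mathbb R^D$ and $\sigma>0$, say that $(y,\sigma)$ *anchors* a pair $\{i,j\}$ if

$$
\sigma/2\le\|c_i-c_j\|\le8\sigma\qquad\text{and}\qquad c_i,c_j\in\mathbb B(y,11\sigma).
$$

The next two lemmas are proved in Sections 6.2 and 6.3.

**Lemma 4 (Shallow points).** *Let $n^{-1/2}\le\theta\le1/(768\chi)$. Fix an index $a$ and $\sigma>0$. At most $10^4\chi^{3/2}\theta\,n_a$ points are $\theta$-shallow and have a pair that contains $a$ and has length in $[\sigma,9\sigma]$.*

**Lemma 5 (Deep points).** *There is a universal constant $C_1\ge1$ such that, for all $\theta>0$ and all $(y,\sigma)$, at most $m(C_1K/\theta)^{p-1}$ points are $\theta$-deep, satisfy $u(x)\le r_m(x)$, and have a pair anchored by $(y,\sigma)$.*

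### 6.1 Proof of Theorem 5

Give list $i$ the weight $n_i+n/k$, so that the total weight is $2n$. Let $\lambda$ range over those numbers $n/k,\,2n/k,\,4n/k,\dots$ that are at most $n$, and set

$$
\theta_\lambda:=C_1K(m/\lambda)^{1/p}.
$$

If $\theta_{n/k}>1/(768\chi)$, then the claimed bound exceeds $n$ and there is nothing to prove. Otherwise every $\theta_\lambda$ is admissible in Lemma 4, because $p\ge2$ and $\lambda\le n$. With $\theta=\theta_\lambda$, the bound in Lemma 5 equals

$$
\lambda\,(m/\lambda)^{1/p}. \tag{3}
$$

We will assign each exposed point to a class $\lambda$ and show that class $\lambda$ has at most

$$
CK\chi^{3/2}\,n\,(m/\lambda)^{1/p} \tag{4}
$$

points. Since $\sum_{j\ge0}2^{-j/p}\le2p$, summing (4) over $\lambda$ proves the theorem.

#### Case 1: a flat index

An exposed point satisfies $u(x)\le r_m(x)$. Let $w(i,t)$ be the total weight of the centers in $\mathbb B(c_i,t)$. For a pair $\{i,j\}$ of length $\delta$, define

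$$
W_{ij}:=\min\{w(i,\delta/8),\,w(j,\delta/8)\}.
$$

Choose an index attaining the minimum and call it the *owner* of the pair. The two balls are disjoint, so $n/k\le W_{ij}\le n$. The pair has class $\lambda$ if $\lambda\le W_{ij}<2\lambda$, and a point has the class of its pair. Fix $\lambda$.

**Step 1 (one scale per owner).** Consider two pairs of class $\lambda$ with the same owner $a$ and lengths $\delta,\delta'$. Both balls of the first pair lie in $\mathbb B(c_a,9\delta/8)$. Hence

$$
w(a,9\delta/8)\ge2\lambda>w(a,\delta'/8),
$$

and so $\delta'<9\delta$. One application of Lemma 4 therefore covers all pairs of class $\lambda$ owned by $a$. Summing over $a$, the class has at most $10^4\chi^{3/2}\theta_\lambda n$ points that are $\theta_\lambda$-shallow.

**Step 2 (few anchors).** We show that at most $2n/\lambda$ anchors suffice for all pairs of class $\lambda$. The construction combines a greedy choice of balls, as in [16], with farthest-first traversal [7]. It plays the role of a well-separated pair decomposition [2, 8].

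Let $\varrho_i$ be the least $t\ge0$ with $w(i,t)\ge\lambda$. Scan the centers in order of increasing $\varrho_i$. Keep $c_i$ if $\mathbb B(c_i,\varrho_i)$ is disjoint from the balls of the centers already kept. The set $Y$ of kept centers has $|Y|\le2n/\lambda$, and every $c_i$ is within $2\varrho_i$ of $Y$.

Order $Y$ as $y_1,y_2,\dots$, each time choosing a point farthest from those already chosen. Let $\sigma_l$ be the distance from $y_l$ to its predecessors, with $\sigma_1=\infty$. The $\sigma_l$ are nonincreasing. For each $t>0$, every point of $Y$ is within $t$ of $\{y_l:\sigma_l>t\}$.

Take a pair $\{i,j\}$ of class $\lambda$ and length $\delta$. Then $\varrho_i,\varrho_j\le\delta/8$. So $\{y_l:\sigma_l>\delta/8\}$ contains a point within $3\delta/8$ of $c_i$ and a point within $3\delta/8$ of $c_j$. These two points are distinct and at most $7\delta/4$ apart.

The later of the two, say $y_l$, satisfies $\delta/8<\sigma_l\le7\delta/4$. It is also within $11\delta/8$ of both centers. Thus $(y_l,\sigma_l)$ anchors the pair.

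By (3), the class has at most $2n(m/\lambda)^{1/p}$ exposed points that are $\theta_\lambda$-deep. Together with Step 1, this proves (4).

#### Case 2: a tree index

If $x$ is exposed, then its path separates from the path of some point of $\mathbb B(x,r_m(x))$. At the node where this happens, $u(x)\le r_m(x)$ for the codebook of that node. Assign $x$ to one such node.

Give each node the total weight of its leaves. An internal node, and each point assigned to it, has class $\lambda$ if the lighter child has weight in $[\lambda,2\lambda)$.

The nodes of weight at least $\lambda$ form a rooted subtree with at most $2n/\lambda$ leaves. Every node of class $\lambda$ has two children in this subtree, so there are at most $2n/\lambda$ such nodes.

At each of them, apply Lemma 4 to the center of the lighter child, whose list has length less than $2\lambda$. Apply Lemma 5 with the anchor $(c_1,\|c_1-c_2\|)$. The node is then assigned at most

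$$
2\cdot10^4\chi^{3/2}\theta_\lambda\lambda+\lambda(m/\lambda)^{1/p}
$$

points. Multiplying by $2n/\lambda$ proves (4). ∎

### 6.2 Proof of Lemma 4

We may assume that some pair has length in $[\sigma,9\sigma]$, so that $\eta\le(9\theta\sigma)^2$. By (2), each point in question has $R(x)\ge\sigma/2$. For an integer $h\ge0$, put $\rho=2^{h-1}\sigma$ and consider the points with $\rho\le R(x)<2\rho$.

Whichever member of the pair $a$ is, (2) gives

$$
\gamma_a(x)\le2u(x)\delta(x)\le2\theta(2\rho)^{3/2}(9\sigma)^{1/2}=s\rho^2,\qquad s:=24\theta\,2^{-h/2}.
$$

Here $s\le1/(32\chi)$. Also $s\rho\ge12\theta\sigma$, so $\eta\le s^2\rho^2$.

The squared distance $\|x-c_a\|^2$ equals either $R(x)^2$ or $R(x)^2-2u(x)\delta(x)$. In both cases $\rho/2\le\|x-c_a\|\le2\rho$. Lemma 3 bounds the number of these points by $2400\,\chi^{3/2}\theta\,2^{-h/2}n_a$. Summing over $h$ proves the lemma. ∎

### 6.3 Proof of Lemma 5

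Each point in question has $R(x)\ge\sigma/4$. For an integer $h\ge0$, put $\rho=2^{h-2}\sigma$ and consider the points with $\rho\le R(x)<2\rho$. They lie in $\mathbb B(y,46\rho)$. By (2) and the definition of a deep point,

$$
2\rho>u(x)>\theta\rho\sqrt{\rho/(8\sigma)}\ge2^{h/2}\theta\rho/6 .
$$

For an integer $g\ge0$, put $u_0=2^{g+h/2}\theta\rho/6$. Let $U_{g,h}$ consist of those points with $u_0<u(x)\le2u_0$. This set is empty unless $u_0<2\rho$.

**Claim.** *$U_{g,h}$ can be covered by at most $(CK\rho/u_0)^{p-1}$ sets of diameter at most $u_0$.*

Every $x\in U_{g,h}$ has $r_m(x)>u_0$. The claim and (1) therefore give

$$
|U_{g,h}|\le m\,(6CK/\theta)^{p-1}\,2^{-(p-1)(g+h/2)} .
$$

Since $p\ge2$, the last factor sums over $g$ and $h$ to at most $7$. This proves the lemma.

*Proof of the claim.* In the intrinsic model, $U_{g,h}$ has diameter at most $92\rho$ and $p-1=d$, so the claim follows from Definition 3.

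In the Euclidean model we gain one dimension, because the points lie near a few Lipschitz surfaces. Partition the centers in $\mathbb B(y,11\sigma)$ into at most $C^d$ groups of diameter at most $\sigma/8$. Fix two groups $I,J$. Consider the points of $U_{g,h}$ that are routed to a center in $J$ and whose pair has its other center in $I$.

If such a point exists, let $\xi$ be the unit vector from its center in $J$ to its center in $I$. These two centers are at least $\sigma/2$ apart. Hence, for all $i\in I$ and $j\in J$,

$$
\langle c_i-c_j,\xi\rangle\ge\sigma/4,\qquad\|c_i-c_j\|\le22\sigma .
$$

Define

$$
F(z):=\min_{j\in J}\|z-c_j\|^2-\min_{i\in I}\|z-c_i\|^2 .
$$

This function is continuous and piecewise affine, with gradients of the form $2(c_i-c_j)$. It is therefore $44\sigma$-Lipschitz, and it increases at rate at least $\sigma/2$ in the direction $\xi$.

The function $F$ vanishes at the foot of each point $x$ under consideration. Consequently $\mathbb B(x,u_0/4)$ is contained in

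$$
\{z\in\mathbb B(y,47\rho):\ |F(z)|\le132\,\sigma u_0\}.
$$

Every line parallel to $\xi$ meets this set in length at most $528u_0$. Its volume is thus at most $528u_0\,\omega_{d-1}(47\rho)^{d-1}$, where $\omega_d$ is the volume of the unit ball in $\mathbb R^d$.

Take a maximal $u_0/2$-separated subset of the points under consideration. Comparing volumes and using $\omega_{d-1}\le d\,\omega_d$, its size is at most $Cd\,(188\rho/u_0)^{d-1}$. The balls of radius $u_0/2$ around its members cover those points.

There are at most $C^{2d}$ choices of $(I,J)$. Since $d\ge2$, this factor and the factor $Cd$ can be absorbed into $C^{d-1}$. ∎

## 7 Conclusion

We have shown that the $k$-means objective controls the number of nearest neighbor relations cut by its partition. The resulting recall bounds hold on every database and have the optimal dependence on $n$, $k$ and $m$.

Several questions remain. The bounds are informative only when the lists are at least exponentially long in the dimension, and we have not optimized the constants. We do not know whether a stable flat codebook can always be found in polynomial time. It would also be useful to treat a growing number of probes, and queries whose distribution differs from that of the database.

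## Appendix A. Proof of Proposition 3

Work in $\mathbb R^\ell\times\mathbb R^b$, and let $f_1,\dots,f_\ell$ be the standard basis of $\mathbb R^\ell$. Implied constants depend only on $b$ and $\ell$. Let $A$ be a large integer depending only on $b$ and $\ell$, and let $L\ge1$ be any integer. A *block* consists of:

- the $2\ell$ *sites* $(\pm f_i,0)$, each repeated $M=AL^{b+1}$ times;
- the $N=2L^b$ *light points* $(\pm f_1/(4L),\,z)$, with $z\in\{0,1/L,\dots,(L-1)/L\}^b$.

Take $k/(2\ell)$ blocks, translated along $\mathbb R^b$ so far apart that no list of a global minimum meets two blocks. The database lies in $2\ell+2$ parallel $b$-dimensional flats. It is therefore $(K,b)$-homogeneous with $K=K(b,\ell)$.

**Each list contains exactly one site.** Placing $2\ell$ centers at the sites of a block costs at most $(b+1)N$. A list containing two sites costs at least $M$.

Suppose that $j\ge1$ blocks have fewer than $2\ell$ lists. Then at most $2\ell j$ blocks have more. Together these blocks cost at least $jM$. Redistributing their centers to their sites costs at most $(2\ell+1)j(b+1)N$, which is smaller when $A$ is large. So every block has $2\ell$ lists. By the same comparison, each list contains one site.

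**Mirror images are separated.** Each center is the mean of its list, so it lies within $O(N/M)=O(1/(AL))$ of its site.

Consider a light point $x=(f_1/(4L),z)$. Its squared distances to the sites are $\|x\|^2+1$ plus an offset. The offset is $-1/(2L)$ for $f_1$, is $+1/(2L)$ for $-f_1$, and is zero for the other sites. Replacing sites by centers changes these squared distances by $O(1/(AL))$.

For large $A$, the point $x$ is therefore routed to the center near $f_1$, and it ranks the center near $-f_1$ last in its block. By symmetry, its nearest neighbor $(-f_1/(4L),z)$ is stored in that last list.

Finally, repeat every point $m$ times. The minimizers do not change, and the $m$-th nearest neighbor of a light point is now a copy of its mirror image. The fraction of light points is $N/(2\ell M+N)=\Omega(1/L)$, while $mk/n=2\ell/(2\ell M+N)\le L^{-(b+1)}$. ∎

## Appendix B. Proof of Theorem 3

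We use the double-sample method of Vapnik and Chervonenkis (see [23, Chapter 6]) and two standard facts.

1. If $S$ is a uniformly random half of a finite set $Z$ and $T\subseteq Z$ is fixed, then $\Pr(|T\cap S|\le|T|/4)\le e^{-|T|/16}$. This is the Chernoff bound [3], which also holds for sampling without replacement [9].
2. Any $N$ polynomials of degree at most two in $v$ real variables realize at most $(CN)^v$ sign patterns in $\{-,0,+\}^N$ [27, 20]; see [15, Section 6.2].

Let $m'=\lceil4m+48\log n\rceil$. We may assume $m'<n$, since otherwise the bound is trivial. Draw $n$ independent queries. The probability to be bounded is the expected fraction of them that are missed.

Condition on the pool $Z$ of all $2n$ points, so that $S$ is a uniformly random half of $Z$. For $x\in Z$, let $r'(x)$ be the distance to its $m'$-th nearest other point of $Z$. By Fact 1 and a union bound, with probability at least $1-1/n$ every query $x$ has at least $m$ database points within distance $r'(x)$.

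For any index, let $T$ be the set of $x\in Z$ such that some point of $Z\cap\mathbb B(x,r'(x))$ is routed to a different list. On the event above, every missed query belongs to $T$.

Given $Z$, the set $T$ depends only on how $Z$ is routed. For an index with $k\le n$ lists, the routing is determined by the signs of at most $2nk^2$ quadratic polynomials in at most $2kD$ variables. In the tree case it also depends on one of at most $4^k$ tree shapes. By Fact 2, there are at most $n^{CkD}$ possible sets $T$.

Apply Fact 1 with a union bound over these sets and over $k$. With probability at least $1-1/n$, every index satisfies

$$
|T|\le4|T\cap S|+CkD\log n .
$$

For $x\in S$ we have $r'(x)\le r_{m'}(x)$. Thus the points of $T\cap S$ are exposed with $m'$ in place of $m$. For the stable index that was built, Theorem 5 gives $|T\cap S|\le\kappa(m'k/n)^{1/p}n$.

Divide by $n$, take expectations, and use the concavity of $k\mapsto k^{1/p}$. The two failure events add at most $2/n$, which proves the bound.

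In the Euclidean model we may assume $\bar k\log n\le n$. Then $\bar kd\log n/n\le d(\bar k\log n/n)^{1/d}$, so the first term absorbs the second. ∎

## Appendix C. Proof of Theorem 4

We split every node whose point set $S'$ has more than $B$ points. Translate $S'$ to have mean zero, and put $E=\sum_{x\in S'}\|x\|^2$. Start with $c_1=c_2=0$ and make the best line move. Then continue making best line moves as long as they gain more than $\eta=\|c_1-c_2\|^2/n$.

**Running time and stability.** Moving a center onto the farthest point gains at least $E/n$. After the first move, the cost $G$ therefore stays at most $(1-1/n)E$. A single center costs at least $E$, so both lists stay nonempty.

By Minkowski's inequality,

$$
\sqrt E\le\Big(\sum_{x\in S'}\|x-c_1\|^2\Big)^{1/2}\le\sqrt G+\sqrt n\,\|c_1-c_2\| .
$$

Hence $\eta\ge E/(4n^4)$ throughout. The process stops at a stable codebook after at most $4n^4$ further moves. Each move is computed as in Proposition 1, and the tree has fewer than $n$ internal nodes.

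**Gain of the first move.** Points with $\|x\|^2\le E/(2n)$ contribute at most $E/2$ to $E$. The others lie in at most $\log_2(2n)$ shells of the form $\rho/2\le\|x\|\le2\rho$. So some shell contains $N$ points with

$$
4N\rho^2\ge \frac{E}{2\log_2(2n)} .
$$

By Lemma 2, this shell contains a point $y$ such that the sum of $|\langle x,\xi_y\rangle|$ over the shell is at least $N\rho/(2\chi)$. For one of the directions $\xi=\pm\xi_y$, the positive parts $\langle x,\xi\rangle_+$ sum over the shell to some $\beta\ge N\rho/(4\chi)$.

Move $c_2$ to $t\xi$ with $t=\beta/N$, leaving $c_1$ at the origin. This line move gains at least

$$
2t\beta-Nt^2=\frac{\beta^2}{N}\ge\frac{E}{128\,\chi^2\log_2(2n)} .
$$

**Depth and recall.** The value of $E$ at either child is at most the final cost of the split. Thus $E$ shrinks by a factor of at most $1-1/(128\chi^2\log_2(2n))$ at each level.

Normalize the smallest distance in $S$ to one. Then $E\le n\Delta^2$ at the root, and $E\ge1/2$ at every internal node. The depth is therefore at most $H$.

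Each level has at most $n/B$ internal nodes, so the number of lists satisfies $k\le1+Hn/B\le2Hn/B$. Theorem 5 now gives the bound on $\mathrm{miss}_m$. ∎
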